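# Exact Excitation Constants for Volterra Systems of Fixed Degree at Least Two with IID Input

Claude

*Autonomous unpublished manuscript*

**Abstract -** A polynomial model of memory $q$ and degree $L$ has $M\sim q^L/L!$ coefficients, but its $N\times M$ regression matrix is built from only $N+q-1$ input samples. We ask how well conditioned this matrix is when $N$ is comparable to $M$. Let $L\ge2$ be fixed, let the input be iid with an exponential moment, and use an orthonormal polynomial basis. If $q\to\infty$ and $M/N\to c\in(0,1]$, we prove that the normalized Gram matrix obeys the Marchenko–Pastur law and that its extreme eigenvalues converge almost surely to $(1\pm\sqrt c)^2$. These are the constants of a matrix with independent entries, and the conclusion is false for linear models. As an application, when $c<1$ and the noise is Gaussian, a suitably tuned overlap group Lasso consistently selects $o(q)$ contributing variables whose strengths are bounded below.

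## 1. Introduction

An identification experiment is informative only if models that differ produce different outputs on the recorded input. This property, persistent excitation, is measured by the eigenvalues of the Gram matrix of the regressors. For a fixed model and a long random input, it follows from the law of large numbers. Nonlinear models, however, have so many coefficients that the record is often barely longer than the parameter vector.

Consider the finite Volterra system

$$
y(k)=f(x_1(k),\dots,x_q(k))+v(k),\qquad x_i(k)=u(k-i),\qquad k=1,\dots,N, \tag{1}
$$

where $u$ is an iid input, $v$ is noise and $f$ is a polynomial of degree at most $L$. Expanding $f$ in $M$ basis functions gives an $N\times M$ regression matrix $\Phi$.

Cheng and Bai [5] select the contributing variables of such systems by an overlap group Lasso, with weights computed from a least squares fit. For growing $M$, they assume that the eigenvalues of $\Phi^T\Phi/N$ stay between two positive constants. Their example is a quadratic system (1), with 65 coefficients fitted to 80 outputs. This suggests a question. Can a single iid record satisfy their assumption when $N$ exceeds $M$ by only a fixed percentage, and if so, with which constants?

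There is reason for doubt. Consecutive rows of $\Phi$ share all but one of their input samples, and most columns are time shifts of other columns. For a linear model with Gaussian input, this structure makes the largest eigenvalue diverge whenever $N/M$ is bounded. The purpose of this paper is to show that, in an orthonormal basis and for each fixed $L\ge2$, the structure has no effect on the limiting spectrum or on its edges.

## 2. Non-backtracking walk approach

Let $P_0=1,P_1,P_2,\dots$ be the orthonormal polynomials of the input distribution. If the input takes only $j$ values, the list stops at $P_{j-1}$. For each vector $\nu=(\nu(1),\dots,\nu(q))$ of available degrees with $\sum_i\nu(i)\le L$, put

$$
\Phi_{k\nu}=\prod_{i=1}^qP_{\nu(i)}(u(k-i)),\qquad \Sigma=\frac1N\Phi^T\Phi .
$$

Then $E\Sigma=I$, and the number of columns is $M=(1+O(1/q))\,q^L/L!$.

For example, with standard Gaussian input and $L=2$, the basis consists of $1$, $x_i$, $(x_i^2-1)/\sqrt2$ and $x_ix_j$ for $i<j$. Some such normalization is needed. In the monomial basis, $q^{-1/2}\sum_ix_i^2$ has a unit coefficient vector but mean square $q+2$.

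**Assumption 2.1**

1) The $u(k)$ are iid with a fixed nondegenerate distribution, and $Ee^{a|u(k)|}<\infty$ for some $a>0$.

2) The degree $L\ge2$ is fixed, $q\to\infty$, and $M\le N\le q^K$ for a fixed $K$.

An event holds *with overwhelming probability* if, for every $A$, its probability exceeds $1-q^{-A}$ for large $q$. The letter $C$ denotes constants independent of $q$. Define

$$
\theta=\sqrt{M/N},\qquad T=\frac{\Sigma-(1+\theta^2)I}{\theta}.
$$

**Theorem 2.1** *Let Assumption 2.1 hold and fix $0<\delta<1$. There is $\epsilon=\epsilon(L)>0$ such that, with overwhelming probability:*

1) *All eigenvalues of $\Sigma$ lie in $[(1-\theta)^2-\theta q^{-\epsilon},\ (1+\theta)^2+\theta q^{-\epsilon}]$.*

2) *For all complex $|w|\le1-\delta$, every entry of*
$$
\big((1+w^2)I-wT\big)^{-1}-\frac1{1+\theta w}I
$$
*has modulus at most $q^{-\epsilon}$. In particular, if $\theta\le1-\delta$, so does every entry of $\Sigma^{-1}-\frac N{N-M}I$.*

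*If $M/N\to c\in(0,1]$, then almost surely the eigenvalue distribution of $\Sigma$ converges to the Marchenko–Pastur law of ratio $c$, and*

$$
\lambda_{\min}(\Sigma)\to(1-\sqrt c)^2,\qquad \lambda_{\max}(\Sigma)\to(1+\sqrt c)^2 .
$$

*If $M/N\to0$, then almost surely the eigenvalue distribution of $T$ converges to the semicircle law, and its extreme eigenvalues converge to $\pm2$.*

The proof rests on a counting lemma. A *closed walk* of length $p$ consists of times $k_a\in\{1,\dots,N\}$ and column labels $\nu_a$, indexed by $a\in\mathbb Z/p\mathbb Z$. We say that *visit* $a$ has time $k_a$, and that *step* $a$ has label $\nu_a$ and joins visits $a$ and $a+1$. The weight of the walk is

$$
W=\prod_a\Phi_{k_a\nu_a}\Phi_{k_{a+1}\nu_a}.
$$

Fix $m\ge1$ steps, called *pinned*, and prescribe their labels. A walk with these labels is *admissible* if $\nu_{a-1}\ne\nu_a$ for all $a$, and $k_a\ne k_{a+1}$ for every unpinned step $a$.

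**Lemma 2.1** *Under Assumption 2.1, there is $\epsilon_0=\epsilon_0(L)>0$ such that, for large $q$, all $5\le p\le q^{\epsilon_0}$ and every choice of $m\geq1$ pinned steps and their labels,*

$$
\sum_{\text{admissible walks}}|EW|\le4q^{1-m/480}(NM)^{p/2}. \tag{2}
$$

**Proof:** (1) *Patterns.* Describe $\nu_a$ by listing its $l_a\le L$ lags of nonzero degree, together with their degrees. We count all orderings of each list and compensate by the factor $\prod_a1/l_a!$.

Each listed lag $i$ of step $a$ is called a *strand*. It has one end at visit $a$, located at the input time $k_a-i$, and one end at visit $a+1$, located at $k_{a+1}-i$. The *pattern* of a walk records the lists of degrees, the ordered lags of the pinned steps, and the partition of all ends by location. The classes of this partition are called *sites*.

By independence of the inputs, the pattern determines $EW$. We consider only patterns realized by an admissible walk with $EW\ne0$.

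Let $G$ be the multigraph whose vertices are the sites and whose edges are the strands. Since $EP_e(u)=0$ for $e\ge1$, all vertices have degree at least two. A component of $G$ is *free* if it contains no strand of a pinned step. Free components have no loops.

Link two visits when they have ends at a common site, and call the resulting connected classes *clusters*. Each site belongs to one cluster. If a visit $a$ were a cluster by itself, then $\Phi_{k_a\nu_{a-1}}\Phi_{k_a\nu_a}$ would have mean zero and be independent of the rest of $W$. Thus every cluster has at least two visits. If $n_1$ visits lie in clusters of size at least three, the number $\chi$ of clusters satisfies

$$
\chi\le p/2-n_1/6. \tag{3}
$$

(2) *Realizations of one pattern.* Treat the times and lags as real variables. Let $V$ be the linear space on which ends at the same site have equal locations and all pinned lags are zero. Any two realizations differ by an element of $V$.

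The elements of $V$ with all lags zero are those whose times are constant on clusters. The projection of $V$ onto the lags therefore has dimension $\dim V-\chi$, so some $\dim V-\chi$ lags determine the others. Given all lags, one time per cluster determines the walk. Hence the pattern has at most

$$
N^\chi q^{\dim V-\chi} \tag{4}
$$

realizations.

The elements of $V$ with all times zero have lags that are constant on each component of $G$ and zero outside the free components. Consequently

$$
\dim V\le1+\rho+F,
$$

where $F$ is the number of free components and $\rho$ is the rank on $V$ of the linear forms $h_a=k_{a+1}-k_a$.

Traversing a strand of step $a$ changes the location by $\pm h_a$. Each cycle of $G$ thus gives a relation $\sum\pm h_a=0$, valid on $V$ and in every realization. Let $o_a$ be the least $j\in\{2,3,4\}$ such that $h_a$ has a nonzero coefficient in the relation of a $j$-cycle in a free component. Put $o_a=\infty$ if there is none.

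Process these relations in order of increasing cycle length. A relation of length $j$ that involves $r\ge1$ new forms raises the rank of the forms seen so far by at most $r-1\le r(1-1/j)$. Therefore $\rho\le\sum_a(1-1/o_a)$.

Give each strand in a free component with $e$ edges the share $1/e$, and give all other strands share zero. Let $F_a$ be the total share of step $a$, so that $F=\sum_aF_a$. Then

$$
\dim V\le1+\frac{(L+1)p}2-\sum_a\Delta_a,\qquad \Delta_a=\frac{L-1}2+\frac1{o_a}-F_a. \tag{5}
$$

Call a step *good* if it has $L$ strands, each in a free component with two edges. Otherwise call it *bad*. Pinned steps are bad, and all strands of a good step have degree one.

Two strands of one unpinned step cannot be parallel edges, so both steps on a free 2-cycle have $o_a=2$. Every step on a free triangle has $o_a\le3$, because cancellation of two terms would force $h_b=0$ for the third. A free component with at most three edges is a double edge, a triple edge or a triangle. This gives four cases.

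- If $o_a=2$, then $\Delta_a=L/2-F_a$. This is zero for a good step and at least $1/6$ for a bad step.
- If $o_a=3$, then $F_a\le L/3$ and $\Delta_a\ge(L-1)/6$.
- If $o_a=4$, then $F_a\le L/4$ and $\Delta_a\ge(L-1)/4$.
- If $o_a=\infty$, then $F_a\le L/4$ and $\Delta_a\ge(L-2)/4\ge0$. Moreover $\Delta_a\ge1/20$, unless $L=2$ and the step has two strands, each in a free component with four edges.

Call the steps excluded in the last sentence *exceptional*, and let $n_2$ be the number of bad steps that are not exceptional. We have shown that $\sum_a\Delta_a\ge n_2/20$. Since $N/q\ge\sqrt q$ for large $q$, (3)–(5) bound the number of realizations by

$$
q^{1-(n_1+n_2)/20}(Nq^L)^{p/2}. \tag{6}
$$

(3) *Exceptional steps.* Let $a$ be exceptional. A loopless multigraph of minimum degree at least two needs five edges to have a bridge. So a strand of $a$ lies on a cycle, and as $o_a=\infty$, its component is a 4-cycle in whose relation $h_a$ cancels. This cycle traverses the two strands of $a$ in opposite directions. They are not adjacent, since otherwise the cycle would return to a site after two edges.

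Let the other two edges belong to steps $b$ and $b'$. If $b\ne b'$, then $b$ is bad and $o_b\le4$, so $b$ is counted by $n_2$. Since $b$ has at most two strands, it arises in this way from at most two exceptional steps.

If $b=b'$, its strands are also traversed in opposite directions, because $h_b\ne0$. Each visit of $b$ then shares a site with each visit of $a$. These visits, at least three in number, lie in one cluster, so visit $a$ is counted by $n_1$.

There are thus at most $n_1+2n_2$ exceptional steps and at most $n_1+3n_2$ bad steps.

(4) *Counting patterns.* Call a cluster *regular* if it has two visits, all steps at these visits are good, and all clusters reached by these steps have two visits. Call its visits regular too, and let $t$ be the number of remaining visits. Counting the three ways in which regularity can fail gives

$$
m\le t\le n_1+4(n_1+3n_2)+4n_1\le12(n_1+n_2). \tag{7}
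$$

The first inequality holds because visit $a$ is irregular whenever step $a$ is bad.

Consider a regular cluster $\{a,a'\}$. Each strand of a good step is parallel to a strand of another step, which joins the same clusters. Two steps cannot both join $a$ to $a'$, so four distinct steps leave the cluster, and each neighboring cluster receives at least two of them. A single neighbor cannot receive all four, since that would force $p=4$.

The four steps therefore form two pairs of *mates*, and the strands of mates are matched bijectively. Mates occupy the same $L$ sites in the cluster. They cannot share a visit there, since their labels would then coincide. Thus each step at $a$ has its mate at $a'$.

Suppose that $a'$ and the mate of step $a$ are known, and that visit $a+1$ is also regular. Its partner must be the other visit of that mate. The mate of step $a+1$ must then be the other step at this partner. Hence all partners and mates along a maximal run of regular visits are determined by one of at most $2p$ initial choices. There are at most $t$ runs.

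A pattern with a given $t$ is now specified by:

- the irregular visits and the initial choices, in at most $p^t(2p)^t$ ways;
- the degree lists and pinned orderings of steps with no regular visit, in at most $C^t$ ways;
- the partition of the ends at irregular visits, in at most $(2Lp)^{2Lt}$ ways;
- one bijection for each pair of mates, in at most $(L!)^{p/2}$ ways.

Each site in a regular cluster contributes $EP_1(u)^2=1$ to $EW$. At most $2Lt$ factors remain. Assumption 2.1 gives $\|P_e(u)\|_r\le Cr^L$ for $e\le L$ and $r\geq1$, so Hölder's inequality yields $|EW|\le(Cp)^{2L^2t}$. Also $\prod_a1/l_a!\le(L!)^{t-p}$, since at most $t$ steps are bad.

Combining these bounds with (6) and (7),

$$
\sum|EW|\le q\left(\frac{Nq^L}{L!}\right)^{p/2}\sum_{t\ge m}\left((Cp)^{C_L}q^{-1/240}\right)^t,
$$

where $C_L\ge1$ depends only on $L$. Take $\epsilon_0=1/(1000C_L)$. For large $q$, the series is at most $2q^{-m/480}$ and $(q^L/L!)^{p/2}\le2M^{p/2}$. This proves (2). ∎

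**Proof of Theorem 2.1:** (1) *Path sums.* Put $H=\Phi/(NM)^{1/4}$, so that $\Sigma=\theta H^TH$. A *path* of length $n$ from $\nu$ to $\mu$ is a sequence

$$
\nu=\nu_0,\ k_1,\ \nu_1,\ \dots,\ k_n,\ \nu_n=\mu
$$

in which consecutive labels differ and consecutive times differ. Its weight is $\prod_aH_{k_a\nu_{a-1}}H_{k_a\nu_a}$. Let $A_n(\nu,\mu)$ be the sum of these weights, and let $A_0=I$.

Set $n_0=\lfloor q^{\epsilon_0/2}\rfloor$. Let $Z$ be the total weight of any deterministic set of paths from $\nu$ to $\mu$ of a common length $1\le n\le n_0$. For fixed even $m\ge6$, expand $Z^m$ and join the $m$ paths alternately forward and backward. This produces distinct admissible walks of length $mn$, pinned at the $m$ junctions. Lemma 2.1 and Markov's inequality give

$$
P\{|Z|>q^{-1/960}\}\le4q^{1-m/960}. \tag{8}
$$

To handle longer paths, define a matrix on pairs $(k,\nu)$, with $0\le k\le N$, by

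$$
B_{(k,\nu),(l,\mu)}=\begin{cases}H_{l\nu}H_{l\mu},&l\notin\{0,k\},\ \mu\ne\nu,\\0,&\text{otherwise.}\end{cases}
$$

For $n\ge1$, the corresponding entry of $B^n$ sums the paths whose first time is not $k$ and whose last time is $l$. Since $m$ in (8) is arbitrary, with overwhelming probability all entries of $A_n$ and $B^n$, for $1\le n\le n_0$, have modulus at most $q^{-1/960}$.

The size of $B$ is polynomial in $q$, and $A_n(\nu,\mu)=\sum_l(B^n)_{(0,\nu),(l,\mu)}$. Submultiplicativity therefore bounds both $\|B^n\|$ and $|A_n(\nu,\mu)|$ by $q^{Cn/n_0}$ for $n>n_0$.

Let $\epsilon=\min(\epsilon_0/4,10^{-3})$ and $\eta=q^{-\epsilon}$. Then $q^{C/n_0}\le e^{\eta/2}$ for large $q$. Hence $\sum_nw^nB^n$ and $A(w)=\sum_nw^nA_n$ converge for $|w|\le1-\eta$, and

$$
\max_{\nu,\mu}|(A(w)-I)_{\nu\mu}|\le Cq^{-1/960}\qquad\text{for }|w|\le1-\delta. \tag{9}
$$

(2) *Rows and columns.* With overwhelming probability, for all $k$ and $\nu$,

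$$
|\Phi_{k\nu}|\le q^{1/100},\qquad
\Big|\frac1M\sum_\mu\Phi_{k\mu}^2-1\Big|\le q^{-2/5},\qquad
\Big|\frac1N\sum_l\Phi_{l\nu}^2-1\Big|\le\frac{q^{1/100}}{\sqrt N}. \tag{10}
$$

The first bound holds because the entries have bounded moments of every order. For the others, consider a sum of $n$ centered variables with bounded moments, each sharing input samples with at most $D\leq n$ of the summands. Its moment of order $2j$ is at most $C_j(nD)^j$, since a term of the expansion vanishes when one factor is independent of the rest. Apply this with $(n,D)=(M,O(M/q))$ and $(N,L^2)$, and use Markov's inequality.

For $|w|\le1-\eta$, put $\widetilde H_{k\nu}=H_{k\nu}/(1-wH_{k\nu}^2)$. Let $D_r$ and $D_c$ be the diagonal matrices of row sums and column sums of the array $wH_{k\nu}\widetilde H_{k\nu}$. With $\tau=q^{-1/3}$, (10) gives

$$
\|\widetilde H-H\|\le\tau\sqrt\theta,\qquad
\|D_r-w\theta I\|\le\tau\theta,\qquad
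\|D_c-(w/\theta)I\|\le\tau. \tag{11}
$$

For the first inequality we used $\|\widetilde H-H\|\le2\sqrt{NM}\max|H_{k\nu}|^3\le2q^{3/100}\sqrt{\theta/M}$.

Since $|1+w\theta|\ge\eta$, we have $\|(I+D_r)^{-1}\|\le2/\eta$. Define

$$
\begin{aligned}
Q(w)&=I+D_c-w\widetilde H^T(I+D_r)^{-1}\widetilde H,\\
Q_0(w)&=\Big(1+\frac w\theta\Big)I-\frac{wH^TH}{1+w\theta}=\frac{(1+w^2)I-wT}{1+w\theta}.
\end{aligned}
$$

From (11) and $\theta\|H\|^2=\|\Sigma\|\le2+\|T\|$, it follows that

$$
\|Q(w)-Q_0(w)\|\le C\tau\eta^{-2}(1+\|T\|). \tag{12}
$$

(3) *An exact identity.* We show that $Q(w)A(w)=I$. Fix $\mu$ and let $g$ be column $\mu$ of $A(w)$. Let $X_{k\nu}$ be the part of $g_\nu$ contributed by paths with first time $k$. This series converges by part (1). Put

$$
X'_{k\nu}=H_{k\nu}(g_\nu-X_{k\nu}),\qquad r_k=\sum_\nu X'_{k\nu}.
$$

Splitting a path after its first time gives $X_{k\nu}=wH_{k\nu}(r_k-X'_{k\nu})$. Solving these two equations for $X'$ and $X$,

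$$
X'_{k\nu}=\widetilde H_{k\nu}(g_\nu-wH_{k\nu}r_k),\qquad
X_{k\nu}=w\widetilde H_{k\nu}(r_k-H_{k\nu}g_\nu).
$$

Sum the first equation over $\nu$ and the second over $k$, using $\sum_kX_{k\nu}=g_\nu-1_{\{\nu=\mu\}}$. We obtain $(I+D_r)r=\widetilde Hg$ and $(I+D_c)g=e_\mu+w\widetilde H^Tr$. Eliminating $r$ proves the identity.

(4) *Conclusion.* For real $|w|\le1-\eta$, the matrix $Q(w)$ is symmetric, continuous in $w$ and invertible. As $Q(0)=I$, it is positive definite on the whole interval. Taking $w=\pm(1-\eta)$ in (12) gives

$$
(1-\eta)\|T\|\le1+(1-\eta)^2+C\tau\eta^{-2}(1+\|T\|).
$$

Thus $\|T\|\le2+O(\eta^2)\le2+\eta$, which is statement 1).

For $|w|\le1-\delta$ and real $|x|\le2$, we have $|1+w^2-wx|\ge\delta^2$. Statement 1) therefore bounds $\|Q_0(w)^{-1}\|$ by a constant, and (12) gives $\|A(w)-Q_0(w)^{-1}\|\le C\tau\eta^{-2}$. Together with (9), this proves statement 2). The claim about $\Sigma^{-1}$ is the case $w=-\theta$.

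If $M/N\to c$, the Borel–Cantelli lemma now shows that, almost surely, for all $0<|w|<1$,

$$
\frac1M\operatorname{tr}\big((w+1/w)I-T\big)^{-1}\to\frac w{1+\sqrt c\,w}.
$$

For $c>0$, the limit is the Stieltjes transform of the Marchenko–Pastur law after the change of variable $x\mapsto(x-1-c)/\sqrt c$. For $c=0$, it is that of the semicircle law. Both laws have support $[-2,2]$, so statement 1) gives the limits of the extreme eigenvalues. ∎

Several remarks place the theorem in context.

- **The condition $L\ge2$ is necessary.** Take $L=1$ and standard Gaussian input. Testing a $q\times q$ Toeplitz block of $\Phi$ on complex exponentials gives
$$
\|\Phi\|\ge Z_\omega=\sum_{|j|<q}(1-|j|/q)\cos(\omega j)u(j).
$$
For distinct frequencies $2\pi l/q$ with $0<l<q/2$, we have $EZ_\omega^2\le2q$ and $E(Z_\omega-Z_{\omega'})^2\ge q/4$. Sudakov's inequality and Gaussian concentration [11] give $\lambda_{\max}(\Sigma)\ge q\log q/(CN)$ with probability tending to one. This growth is known for random Toeplitz matrices [14].

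- **The bounds do not depend on a basis, and they extend to moving average inputs.** Statement 1) bounds $N^{-1}\sum_kf(x(k))^2/Ef(x(k))^2$ simultaneously for all polynomials $f$ of degree at most $L$ with nonzero mean square. If the applied input is a moving average of $u$ of order $o(q)$, then $f$ is a polynomial in $(1+o(1))q$ lags of $u$. For $c<1$, the same limiting bounds $(1\pm\sqrt c)^2$ therefore hold, whatever the filter.

- **Earlier spectral results.** For independent entries, the limits are those of Marchenko and Pastur [13] and Bai and Yin [1]. For polynomial features of independent sample vectors, see [4] on the limiting distribution and [10] on extreme eigenvalues of related kernel matrices. Loubaton [12] treats block Hankel matrices built from many independent Gaussian sequences. These independence assumptions fail for (1), where a single sequence generates every entry.

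- **Earlier results for Volterra systems.** Excitation of a fixed model is studied in [15]. The closest quantitative result that we know is that of Kekatos and Giannakis [9], for quadratic models with a bounded input. Applied to all $M$ columns, it requires order $M^2\log q$ samples. Theorem 2.1 requires $(1+\delta)M$, covers every fixed degree $L\ge2$ and gives the exact constants.

- **Sources of the method.** Non-backtracking walks were used for smallest eigenvalues in [7]. The identity $QA=I$ is a weighted Ihara–Bass formula [16], and its use through positivity follows [2, 6]. Counting solutions of linear equations is standard for Toeplitz moments [3]. The new ingredient is Lemma 2.1, which shows that nonlinearity charges a power of $q$ for each departure from a doubled path.

We now return to variable selection. Write (1) as $Y=\Phi\beta^*+v$ and let $S_i=\{\nu:\nu(i)>0\}$. The set of contributing variables is $R=\{i:\beta^*_{S_i}\ne0\}$. Suppose that $s=|R|\geq1$, and put $\beta_{\min}=\min_{i\in R}\|\beta^*_{S_i}\|$. With $\hat\beta$ the least squares estimate, the criterion of [5] with a general multiplier $\gamma>0$ is

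$$
J(\beta)=\frac1{2N}\|Y-\Phi\beta\|^2+\sum_{i=1}^q\lambda_i\|\beta_{S_i}\|,\qquad \lambda_i=\frac\gamma{\|\hat\beta_{S_i}\|}. \tag{13}
$$

**Theorem 2.2** *Let Assumption 2.1 hold with $M/N\to c\in(0,1)$. Let the noise be iid $\mathcal N(0,\sigma^2)$, independent of the input, with $\sigma>0$ fixed.*

1) *In probability, uniformly in $i$,*
$$
q\,\|(\hat\beta-\beta^*)_{S_i}\|^2\to\frac{L\sigma^2c}{1-c}.
$$

2) *If $q\gamma\to\infty$, $s/(q\beta_{\min}^2)\to0$ and $\gamma\sqrt s/\beta_{\min}^2\to0$, then with probability tending to one the minimizer of (13) selects exactly $R$.*

**Proof:** (1) Condition on the input. By Gaussian concentration, a centered Gaussian vector $\xi$ with covariance $\Gamma$ satisfies

$$
P\Big\{\big|\|\xi\|-\sqrt{\operatorname{tr}\Gamma}\big|>\sqrt{\|\Gamma\|}\,(1+\sqrt{2x})\Big\}\le2e^{-x}. \tag{14}
$$

By Theorem 2.1, the covariance of $(\hat\beta-\beta^*)_{S_i}$ has norm $O(1/N)$ and trace $(1+o(1))\sigma^2|S_i|/(N-M)$. Since $|S_i|\sim LM/q\gg\log q$, the claim follows from (14) with $x=2\log q$.

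(2) All bounds below hold with probability tending to one. By part (1), $\lambda_i\le2\gamma/\beta_{\min}$ for $i\in R$, and $\lambda_i\ge\gamma\sqrt q/C$ for $i\notin R$.

Let $\beta^0$ and $\beta^1$ minimize the squared error and $J$, respectively, over the vectors that vanish on $U=\bigcup_{i\notin R}S_i$. On this subspace the penalty has Lipschitz constant at most $2\gamma\sqrt{Ls}/\beta_{\min}$. The lower eigenvalue bound therefore gives

$$
\|\beta^1-\beta^0\|=O(\gamma\sqrt s/\beta_{\min}).
$$

The vectors $\beta^0-\beta^*$ and $N^{-1}\Phi^T(Y-\Phi\beta^0)$ are centered Gaussian with covariances of norm $O(1/N)$. By (14), their restrictions to all the $S_i$ have norm $O(q^{-1/2})$. Hence $\beta^1_{S_i}\ne0$ for $i\in R$. Moreover, $g=N^{-1}\Phi^T(Y-\Phi\beta^1)$ satisfies

$$
\|g_{S_i}\|=O(q^{-1/2}+\gamma\sqrt s/\beta_{\min})=o(\lambda_i)\qquad\text{uniformly for }i\notin R .
$$

For any $\beta$, let $h$ be its part supported on $U$. Convexity of the squared error and the optimality condition for $\beta^1$ give

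$$
J(\beta)\ge J(\beta^1)-g^Th+\sum_{i\notin R}\lambda_i\|h_{S_i}\|\ge J(\beta^1).
$$

Since $J$ is strictly convex, $\beta^1$ is its unique minimizer. ∎

The second part is the usual argument for structured and adaptively weighted penalties [8, 17], with Theorem 2.1 supplying the design conditions. It needs no analogue of the incoherence condition in [5]. If $\beta_{\min}$ is bounded below and $s=o(q)$, the choice $\gamma=q^{-1/2}$ meets all its requirements.

## 3. Numerical illustration

The table evaluates the limits in Theorem 2.1; it is not a simulation. The values are the same for every fixed $L\ge2$ and every input allowed by Assumption 2.1, including Gaussian, uniform and binary inputs.

| $N/M$ | $\lambda_{\min}(\Sigma)$ | $\lambda_{\max}(\Sigma)$ | Variance inflation $(\Sigma^{-1})_{\nu\nu}$ |
|---|---|---|---|
| 1.25 | 0.011 | 3.59 | 5 |
| 2 | 0.086 | 2.91 | 2 |
| 4 | 0.250 | 2.25 | 1.33 |
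| 9 | 0.444 | 1.78 | 1.125 |

The proportions of the example in [5] are close to the first row, although the theorem gives no guarantee at its memory $q=10$. In general, the limiting condition number is at most a prescribed $\kappa>1$ exactly when

$$
\lim\frac NM\ge\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .
$$

## 4. Concluding remarks

Under Assumption 2.1, one input record gives a nonlinear Volterra model the same limiting excitation constants as a matrix with independent entries. In an orthonormal basis, the eigenvalue assumption of [5] therefore holds once $N\ge(1+\delta)M$. For a linear model with Gaussian input, it fails at every bounded ratio $N/M$.

Three questions remain. The exponent $\epsilon$ is very small, and the true size of the fluctuations at the edges is not determined here. At $N=M$, the theorem gives no positive lower bound on the smallest eigenvalue. Finally, the proof does not cover degrees that grow with the memory, or models with lagged outputs among the regressors.
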